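\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,margin=2.8cm]{geometry}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\im}{Im}
\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\HH{\mathcal{H}}
\def\F{\mathcal{F}}
\def\PP{\mathcal{P}}
\def\SM{\mathcal{S}}
\def\KK{\mathcal{K}}
\def\pa{\partial}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}

\title[Optimal planar sets with prescribed topology]{Existence and regularity of optimal planar sets with prescribed topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimization of $P(\O)T^q(\O)|\O|^{-2q-1/2}$, where $P$ is the perimeter and $T$ the torsional rigidity, among planar open sets with at most $k$ holes. Briani, Buttazzo and Prinari found a relaxed minimizer for $q<1/2$ and left its regularity open. We show that at the critical exponent $q=1/2$ a relaxed minimizer exists if and only if $k\ge2$. For all $q$ and $k$, every relaxed minimizer is connected, has exactly $k$ holes, and is bounded by $C^{1,1}$ curves which are analytic away from possible points of self-contact. For all but finitely many $k$, and for every $k$ if $q$ is small, there is no self-contact, so that the original problem is solved by an analytic domain. We also find the sharp asymptotics of the minimum as $k\to\infty$.
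\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the scaling free functional
$$F_q(\O)=\frac{P(\O)T^q(\O)}{|\O|^{2q+1/2}},\qquad q>0,$$
on the Lipschitz sets of the class $\A_k$ of planar domains with at most $k$ holes. Its minimization was proposed by Briani, Buttazzo and Prinari in \cite{BBP}, after their study \cite{BBP20} of arbitrary and of convex sets. The main theorem of \cite{BBP} says that, for $q<1/2$, a relaxation of $F_q$ has a minimizer whose boundary has finite length. It is asked there whether optimal domains are regular, or at least free from internal fractures. We know of no later progress on these questions.

We determine all the pairs $(q,k)$ for which an optimal domain exists, and we prove a regularity theorem for all of them. The only singularity it leaves possible is a tangential contact between two $C^{1,1}$ arcs of the same boundary component. We then exclude this singularity when $k$ is larger than an absolute constant, for every $q\le1/2$, and when $q$ is smaller than an absolute constant, for every $k$. In these cases optimal domains are analytic and no relaxation is needed. In the remaining cases we do not know whether contacts occur.

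The usual regularity theory for perimeter plus an elliptic energy (see \cite{DLPV}) does not apply here. Competitors have to respect the topological constraint, and $T$ favours thin pieces of the complement. In the optimal compliance problem of \cite{CLLS}, where the same competition is present, the optimal obstacles are in fact one-dimensional. The closest work is that of Henrot and Zucco \cite{HZ}, who optimize the first eigenvalue of a fixed domain with respect to one connected obstacle of given outer Minkowski content. Their problem has no area term, so that the obstacle may be locally convexified at no cost. We replace convexification by a rolling disc property, similar to the one familiar for Cheeger sets. Fractures are then ruled out by competitors in which a hole is filled, or merged with another one, and a new hole is opened elsewhere.

Section \ref{spre} fixes the notation and lists the results. In Section \ref{spar} we use interior parallel sets to identify the relaxed functional and to estimate its infimum. Section \ref{sex} is devoted to existence, Section \ref{sreg} to regularity, and Section \ref{sfra} to the absence of fractures.

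\section{Preliminaries}\label{spre}

A \emph{hole} of a bounded open set $\O\subset\R^2$ is a bounded connected component of $\O^c$, and $\A_k$ is the class of nonempty bounded open sets with at most $k$ holes. We write $\O_n\to\O$ when $\O_n^c\to\O^c$ in the Hausdorff distance. Following \cite{BBP} we set
\begin{gather*}
m_{q,k}=\inf\{F_q(\O):\O\in\A_k\text{ Lipschitz}\},\\
\F_{q,k}(\O)=\inf\big\{\liminf_nF_q(\O_n):\O_n\in\A_k\text{ Lipschitz and equi-bounded},\ \O_n\to\O\big\}.
\end{gather*}
An \emph{optimal domain} is a minimizer of $\F_{q,k}$ on $\A_k$. The following facts are proved in \cite{BBP}:
\begin{itemize}
\item[-] $m_{q,k}=\inf_{\A_k}\F_{q,k}$, and $m_{q,k}=0$ if $q>1/2$;
\item[-] $m_{1/2,0}=m_{1/2,1}=3^{-1/2}$;
\item[-] $m_{q,k}\ge(8\pi)^{1/2-q}(\sqrt3\,k)^{-1}$ if $q\le1/2$ and $k\ge1$;
\item[-] if $q<1/2$ there is an optimal domain with $\HH^1(\pa\O)<\infty$.
\end{itemize}
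Our results are the following.
\begin{itemize}
\item[-] An optimal domain exists if and only if $q<1/2$, or $q=1/2$ and $k\ge2$ (Theorem \ref{t.exis}). Each optimal domain is connected and has exactly $k$ holes (Proposition \ref{p.top}).
\item[-] The boundary of each optimal domain is locally an analytic graph or the union of two ordered tangent $C^{1,1}$ graphs (Theorem \ref{t.reg}).
\item[-] There are $k_0$ and $q_0>0$ such that, if $k\ge k_0$ or $q\le q_0$, each optimal domain is bounded by $k+1$ disjoint analytic Jordan curves (Theorem \ref{t.main}).
\item[-] As $k\to\infty$, uniformly for $0<q\le1/2$ (Corollary \ref{c.asy}),
$$m_{q,k}=(2\sqrt\pi+o(1))\Big(\frac{\log k}{4\pi k}\Big)^q.$$
\end{itemize}

We now recall some standard facts (see \cite{HP}). Every equi-bounded sequence in $\A_k$ has a convergent subsequence, and the limit is empty or belongs to $\A_k$. By \v Sver\'ak's theorem \cite{Sv}, $T$ is continuous along such subsequences.

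The torsion function $u=u_\O\in H^1_0(\O)$ solves $-\Delta u=1$ in $\O$ and is extended by zero. We have
$$T(\O)=\int u=\max_{v\in H^1_0(\O)}\int(2v-|\nabla v|^2).$$
The distribution $\sigma=\Delta u+1$ is a nonnegative measure carried by $\O^c$. If $\O\in\A_k$ and no hole is a single point, $u$ is continuous in $\R^2$. For $\O'\subset\O$ and for Lipschitz $\zeta$,
\begin{gather}
T(\O)-T(\O')=\int|\nabla(u_\O-u_{\O'})|^2,\label{diff}\\
\int\zeta^2|\nabla u|^2\le\int\big(4u^2|\nabla\zeta|^2+2u\zeta^2\big).\label{cacc}
\end{gather}
If $w\in H^1(B_R)$ and $\bar w(r)$ is its mean on $\pa B_r$, then
\be\label{means}
|\bar w(R)-\bar w(r)|^2\le\frac{\log(R/r)}{2\pi}\int_{B_R}|\nabla w|^2.
\ee
If moreover $w$ vanishes quasi everywhere on a continuum in $B_R$ of diameter at least $\theta R$, then
\be\label{poin}
|\bar w(R)|^2+R^{-2}\int_{B_R}w^2\le C_\theta\int_{B_R}|\nabla w|^2.
\ee

\section{Estimates by interior parallel sets}\label{spar}

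For a closed set $E$ with compact boundary let $E^t=\{d(\cdot,E)\le t\}$, and let
$$\SM(E)=\lim_{t\to0^+}\frac{|E^t\setminus E|}{t}$$
be its outer Minkowski content. For $\O\in\A_k$, with inradius $\rho(\O)$, we put
$$\O(t)=\{d(\cdot,\O^c)>t\},\qquad A(t)=|\O(t)|,\qquad\PP(\O)=\SM(\O^c).$$
We use three known results, as stated in Theorem 3.5, Theorem 3.2 and Corollary 3.4 of \cite{BBP}. The first is due to Sz.-Nagy \cite{Na} and the second to Fu \cite{Fu}.

\begin{theo}\label{t.known}
Let $\O\in\A_k$.
\begin{enumerate}
\item[(i)] The function $-A(t)-(k-1)\pi t^2$ is concave on $[0,\rho(\O))$.
\item[(ii)] For a.e.\ $t\in(0,\rho(\O))$, $\O(t)$ is a Lipschitz set of $\A_k$.
\item[(iii)] If $\pa\O$ has finite length and finitely many components, then $\PP(\O)=P(\O)+2\HH^1(\pa\O\cap\O^{(1)})$, where $\O^{(1)}$ is the set of points of density one.
\end{enumerate}
\end{theo}

By (i) the limit $\PP(\O)$ exists, possibly infinite, and for $t<\rho(\O)$
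\be\label{Lt}
L(t):=-A'_+(t)=\PP(\O(t))\le\PP(\O)+2\pi(k-1)t.
\ee
Using the Lipschitz sets $\O(t)$ and letting $t\to0$, we get $\PP(\O)\ge2\sqrt{\pi|\O|}$, and also $\PP(\O)\ge2\diam\O$ when $\O$ is connected.

Let $\KK$ be the class of nonempty closed connected sets which are bounded or have bounded complement. For $E\in\KK$, applying (i) to $B_R\setminus E$ with $R$ large gives
\be\label{steiner}
\SM(E^t)\le\SM(E)+2\pi t,\qquad|E^t\setminus E|\le t\SM(E)+\pi t^2.
\ee
If $E\in\KK$ is bounded, slicing orthogonally to a diameter gives $\SM(E)\ge2\diam E$. By its definition, $\SM$ is subadditive on finite unions of sets of $\KK$ and additive on disjoint ones.

The next proposition identifies the relaxed functional. For a single continuum, the corresponding description of the relaxed perimeter is in \cite[Section 2]{HZ}. For the continuity of the area compare \cite[Theorem 4.7]{BBP}.

\begin{prop}\label{p.rel}
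Let $\O_n\in\A_k$ be equi-bounded, with $\O_n\to\O$ and $\sup_n\PP(\O_n)<\infty$. Then $|\O_n|\to|\O|$ and $\PP(\O)\le\liminf_n\PP(\O_n)$. Moreover, for every $\O\in\A_k$,
$$\F_{q,k}(\O)=\F_q(\O):=\PP(\O)T^q(\O)|\O|^{-2q-1/2}.$$
\end{prop}

\begin{proof}
The distance functions converge uniformly and their positive level sets are negligible. Hence $A_n(t)\to A(t)$ for every $t>0$. By \eqref{Lt},
$$0\le A_n(s)-A_n(t)\le(\PP(\O_n)+2\pi kt)(t-s)\qquad(0\le s<t).$$
The choice $s=0$ gives $|\O_n|\to|\O|$. Letting $n\to\infty$, then dividing by $t$ and letting $t\to0$, we obtain the semicontinuity.

Let now $\O\in\A_k$. Along a sequence admissible for $\F_{q,k}(\O)$ we have $T(\O_n)\to T(\O)>0$. So the perimeters $P(\O_n)=\PP(\O_n)$ are bounded whenever $F_q(\O_n)$ is, and the first part gives $\F_{q,k}\ge\F_q$. The converse follows from \eqref{Lt}, using the Lipschitz sets $\O(t)$.
\end{proof}

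The following estimate comes from the method of P\'olya \cite{Po}, with the change of variable of Payne and Weinberger \cite{PW}. For $k=1$ it is P\'olya's inequality.

\begin{theo}\label{t.low}
Let $k\ge1$ and $\O\in\A_k$, with $|\O|=1$ and $p=\PP(\O)<\infty$. Then
$$T(\O)\ge I_k(p):=\int_0^1\frac{(1-a)^2}{p^2+4\pi(k-1)a}\,da.$$
\end{theo}

\begin{proof}
The ratio $A/L$ is bounded, by the isoperimetric inequality. Let $G(t)=\int_0^tA/L$ and $v=G(d(\cdot,\O^c))\in H^1_0(\O)$. By the coarea formula $\int v$ and $\int|\nabla v|^2$ both equal $\int_0^{\rho(\O)}A^2/L$, so this number is at most $T(\O)$.

By Theorem \ref{t.known}(i), $L'\le2\pi(k-1)$ in the sense of distributions. Since $L\ge0$, mollification gives $(L^2)'\le4\pi(k-1)L$, that is
$$L^2(t)\le p^2+4\pi(k-1)(1-A(t)).$$
The substitution $a=1-A(t)$ concludes the proof.
\end{proof}

The function $p^2I_k(p)$ is nondecreasing and tends to $1/3$ as $p\to\infty$. Therefore, for $q\le1/2$,
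\be\label{mono}
p\mapsto pI_k^q(p)\text{ is nondecreasing},\qquad
\lim_{p\to\infty}pI_k^q(p)=\begin{cases}+\infty&\text{if }q<1/2,\\3^{-1/2}&\text{if }q=1/2.\end{cases}
\ee
Since $1-2a\le(1-a)^2\le1$, for fixed $p$ we also have
\be\label{Iasy}
I_k(p)=(1+o(1))\frac{\log k}{4\pi k}\qquad\text{as }k\to\infty.
\ee

\begin{coro}\label{c.asy}
As $k\to\infty$, $m_{q,k}=(2\sqrt\pi+o(1))\big(\frac{\log k}{4\pi k}\big)^q$ uniformly for $0<q\le1/2$.
\end{coro}

\begin{proof}
By Theorem \ref{t.low} and \eqref{mono}, $m_{q,k}\ge2\sqrt\pi\,I_k^q(2\sqrt\pi)$, and \eqref{Iasy} gives the lower bound.

For the upper bound we perforate periodically, as in \cite[Theorem 2.1]{BBP20}. Let $s=k^{-1/2}(1+k^{-1/4})$ and $r=(k\log k)^{-1}$. For large $k$, a disc of unit area is covered by at most $k$ squares $Q$ of a grid of side $s$. Remove from it the closed discs of radius $r$ concentric with these squares. The resulting set $\O\in\A_k$ has $|\O|=1-o(1)$ and $\PP(\O)\le2\sqrt\pi+o(1)$.

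Let $v\in H^1_0(\O)$. Its mean on $Q$ differs from its mean on the inscribed circle by at most $C\|\nabla v\|_{L^2(Q)}$. By \eqref{means},
$$\Big|\int_Qv\Big|\le s^2\Theta\|\nabla v\|_{L^2(Q)},\qquad\Theta=\Big(\frac{\log(s/2r)}{2\pi}\Big)^{1/2}+C.$$
Summing over $Q$ we obtain $T(\O)\le ks^4\Theta^2=(1+o(1))\frac{\log k}{4\pi k}$.
\end{proof}

\section{Existence of optimal domains}\label{sex}

We need a uniform version of the classical fact that a small hole has a logarithmic effect on the torsion.

\begin{lemm}\label{l.drill}
Let $\O$ be a bounded open set and $x_0\in\O$. Suppose that $B_R(x_0)\setminus\O$ contains a continuum of diameter at least $R/3$. If $0<r\le R/3$ and $r^2\le2u_\O(x_0)$, then
$$T(\O)-T(\O\setminus\overline B_r(x_0))\ge c\,\frac{u_\O^2(x_0)}{\log(R/r)}$$
with an absolute constant $c>0$.
\end{lemm}

\begin{proof}
Let $w$ be the difference of the two torsion functions. Since $u_\O+|x-x_0|^2/4$ is subharmonic, $\bar w(r)\ge u_\O(x_0)-r^2/4\ge u_\O(x_0)/2$. Now apply \eqref{diff}, \eqref{means} and \eqref{poin}.
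\end{proof}

\begin{prop}\label{p.top}
Let $q\le1/2$. Every $\O\in\A_k$ has a connected component $\O^i\in\A_k$ with $\F_q(\O^i)\le\F_q(\O)$. Every optimal domain is connected and has exactly $k$ holes, none of which is a point.
\end{prop}

\begin{proof}
If $\O$ has fewer than $k$ holes, we may remove a disc of radius $r$. This changes $\PP$ and the area by $O(r)$, and lowers $T$ by at least $c(\O)/|\log r|$. So $\O$ is not optimal. Filling a one-point hole does not change $\F_q$, hence optimal domains have no such holes.

The number of holes is the rank of the first homology group, so it is additive over the components $\O^i$. Assume $\PP(\O)<\infty$ and put $a_i=\PP(\O^i)/\PP(\O)$, $b_i=T(\O^i)/T(\O)$ and $\beta=2q+1/2$. Then $\sum a_i\le1$ by Fatou's lemma, $\sum b_i=1$, and $\beta\le1+q$. Thus
$$1=\sum_i\frac{|\O^i|}{|\O|}=\sum_i\Big(\frac{\F_q(\O)}{\F_q(\O^i)}\Big)^{1/\beta}(a_ib_i^q)^{1/\beta},$$
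while
$$\sum_i(a_ib_i^q)^{1/\beta}\le\sum_i(a_ib_i^q)^{1/(1+q)}\le\sum_i\frac{a_i+qb_i}{1+q}\le1.$$
This proves the first assertion.

If $\O$ is optimal, all these inequalities are equalities and every $\O^i$ is optimal. For $q<1/2$ this forces $a_ib_i^q=1$, so $\O$ is connected. For $q=1/2$ and $k\ge1$ each component has $k$ holes, so again there is only one. For $q=1/2$ and $k=0$ there is no optimal domain: since $m_{1/2,0}=m_{1/2,1}$, it would be optimal in $\A_1$ without having a hole.
\end{proof}

\begin{lemm}\label{l.gap}
We have $m_{1/2,2}<3^{-1/2}$.
\end{lemm}

\begin{proof}
Let $J(\O)=\PP(\O)+\frac32T(\O)-\frac32|\O|$. By the arithmetic-geometric mean inequality, $\PP+\frac32T\ge\frac32(3\PP^2T)^{1/3}$. So it suffices to find $\O\in\A_2$ with $J(\O)<0$.

The annulus $\O_n=\{n-1<|x|<n+1\}$ has perimeter and area $4\pi n$. The field $X=(|x|^2-n^2)x/(2|x|^2)$ has divergence one, whence
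$$T(\O_n)\le\int_{\O_n}|X|^2=2\pi\int_{-1}^1\Big(ns^2+\frac{s^4}{4(n+s)}\Big)ds=\frac{4\pi n}3+O(1/n).$$
Thus $J(\O_n)\le C/n$. If $|x_0|=n$, comparison with $B_1(x_0)$ gives $u_{\O_n}(x_0)\ge1/4$. By Lemma \ref{l.drill} with $R=3$,
$$J(\O_n\setminus\overline B_r(x_0))\le\frac Cn+2\pi r+\frac32\pi r^2-\frac{c}{16\log(3/r)}.$$
This is negative if we first fix $r$ small and then take $n$ large.
\end{proof}

\begin{theo}\label{t.exis}
An optimal domain exists if and only if $q<1/2$, or $q=1/2$ and $k\ge2$.
\end{theo}

\begin{proof}
In the stated cases take a minimizing sequence of connected sets of unit area, as Proposition \ref{p.top} allows. By Theorem \ref{t.low} (used with $k=1$ if $k=0$), \eqref{mono} and Lemma \ref{l.gap}, $\PP$ is bounded along it. After translations the sequence is therefore equi-bounded. By Proposition \ref{p.rel} and \v Sver\'ak's theorem, any limit has unit area and is optimal.

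If $q>1/2$ the infimum is zero and is not attained. The case $q=1/2$, $k=0$ was excluded above. Finally, let $\O$ be optimal for $q=1/2$ and $k=1$, with $|\O|=1$. Then equality holds in Theorem \ref{t.low}. So $L$ is constant and $u=v=\rho d-d^2/2$, where $\rho=\rho(\O)$ and $d=d(\cdot,\O^c)$. Hence $|\nabla u|^2+2u=\rho^2$, and taking the Laplacian gives $|D^2u|^2=1$. The holomorphic function $u_{zz}$ then has constant modulus, so $D^2u$ is constant, with eigenvalues $0$ and $-1$. Thus $u$ is affine on the chords of $\O$ in one direction. It vanishes at their ends, so $u=0$, which is absurd.
\end{proof}

\section{Regularity of optimal domains}\label{sreg}

In this section and the next, $\O$ is an optimal domain with $|\O|=1$ and $u=u_\O$. We denote by $K_0$ the unbounded component of $\O^c$ and by $K_1,\dots,K_k$ the holes. Since $\O$ is connected, each $K_j^c$ is connected, and therefore so is each $\pa K_j$. We set
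$$p=\PP(\O)=\sum_j\SM(K_j),\qquad\Lambda=(2q+1/2)p,\qquad\mu=\frac{qp}{T(\O)}.$$
Take logarithms in $\F_q(\O')\ge\F_q(\O)$ and use $\log x\le x-1$. For every $\O'\in\A_k$ we get
\be\label{min}
\PP(\O')+\mu T(\O')-\Lambda\log|\O'|\ge p+\mu T(\O).
\ee
In particular
\be\label{min2}
p+\mu T(\O)\le\PP(\O')+\mu T(\O')+2\Lambda|\O\setminus\O'|\qquad\text{if }|\O\setminus\O'|\le1/2.
\ee

\begin{lemm}\label{l.out}
If $K_j\subset E\in\KK$ and $|E\setminus K_j|\le1/2$, then
\be\label{out}
\SM(K_j)+\mu\int_E|\nabla u|^2\le\SM(E)+2\Lambda|E\setminus K_j|.
\ee
In particular
\be\label{tube}
\mu\int_{K_j^t}|\nabla u|^2\le(2\pi+4\Lambda p)\,t\qquad\text{for }0<t\le\frac1{4p}.
\ee
\end{lemm}

\begin{proof}
The set $\O'=\O\setminus E$ is in $\A_k$, and $\PP(\O')\le p-\SM(K_j)+\SM(E)$. By \eqref{diff}, $T(\O)-T(\O')\ge\int_E|\nabla u|^2$. So \eqref{out} follows from \eqref{min2}. For \eqref{tube} take $E=K_j^t$ and use \eqref{steiner}.
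\end{proof}

Recall from \cite{Fe} that a closed set has \emph{reach} at least $s$ if every point at distance less than $s$ from it has a unique nearest point in it.

\begin{lemm}\label{l.reach}
Let $\eta=\min\{1/2,\pi/(4\Lambda^2)\}$. Let $B\subset K_j^c$ be an open disc of radius $s<1/(4\Lambda)$ whose boundary contains two points of $K_j$. Then $K_j^c\setminus B$ is the union of two disjoint relatively closed sets $W_1,W_2$ such that $K_j\cup W_i\in\KK$,
\be\label{split}
\SM(K_j\cup W_1)+\SM(K_j\cup W_2)=\SM(K_j)+2\pi s,
\ee
and $|B\cup W_i|\ge\eta$ for $i=1,2$. If $j\ge1$, one of the $W_i$ lies in the convex hull of $K_j$. Consequently every $K_j$ has positive reach.
\end{lemm}

\begin{proof}
First, $K_j$ contains no arc of $\pa B$. Otherwise, add to $K_j$ the circular segment cut off by the chord of a small interior subarc of angle $2\alpha$. Then \eqref{out} gives
$$2s(\alpha-\sin\alpha)\le2\Lambda s^2(\alpha-\sin\alpha\cos\alpha),$$
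and $\alpha\to0$ yields $s\ge1/(4\Lambda)$.

The set $K_j^c$, with the point at infinity added if $j\ge1$, is a simply connected domain. The chord joining the two given points is a crosscut. It divides $K_j^c$ into exactly two components $U_1,U_2$, one on each side (see \cite[Section 2.4]{Pom}). If $j\ge1$, one of them contains the complement of the convex hull of $K_j$. The sets $W_i=U_i\setminus B$ are relatively closed, and $|W_i|>0$ by the previous paragraph. The closed sets $E_i=K_j\cup W_i$ have connected union $B^c$ and connected intersection $K_j$, so they are connected.

Clearly $E_1^t\cup E_2^t=(B^c)^t$. Also $E_1^t\cap E_2^t=K_j^t$. Indeed, if a closed disc $B'$ misses $K_j$, then $B'\setminus B$ is connected and cannot meet both $W_1$ and $W_2$. Hence
$$|E_1^t\setminus E_1|+|E_2^t\setminus E_2|=|K_j^t\setminus K_j|+|B\setminus B(t)|,$$
which gives \eqref{split}.

Suppose that $|B\cup W_1|<\eta$. Then $B\cup W_1=E_2^c$ belongs to $\A_0$. By \eqref{out}, \eqref{split} and the isoperimetric inequality,
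$$2\Lambda|W_1|\ge\PP(B\cup W_1)-2\pi s\ge2\sqrt\pi\big(\sqrt{|B|+|W_1|}-\sqrt{|B|}\big)>\sqrt{\pi/\eta}\,|W_1|.$$
This contradicts the choice of $\eta$. The same argument applies to $W_2$.

Finally, choose a closed connected set $Z\subset K_j^c$ with $|K_j^c\setminus Z|<\eta$. If a disc $B$ as above had diameter less than the positive distance from $Z$ to $K_j$, then $Z$ would lie in one of the $W_i$, and the other would violate the area bound. So $K_j$ has positive reach.
\end{proof}

We use the following result of Rataj and Zaj\'\i\v cek \cite[Definition 6.3 and Corollary 6.5]{RZ}.

\begin{theo}\label{t.RZ}
Let $K\subset\R^2$ be compact with positive reach. Near any non-isolated boundary point, in suitable Cartesian coordinates centred there, $K$ coincides with one of the sets
\begin{enumerate}
\item[(a)] $\{y\le\varphi(x)\}$;
\item[(b)] $\{\psi(x)\le y\le\varphi(x)\}$;
\item[(c)] $\{x\ge0,\ \psi(x)\le y\le\varphi(x)\}$.
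\end{enumerate}
Here $\varphi$ and $-\psi$ are Lipschitz, semiconcave, and vanish at $0$. In cases (b) and (c), $\psi\le\varphi$ and $\varphi'(0)=\psi'(0)=0$, with right derivatives in case (c).
\end{theo}

Semiconcave means that $\varphi(x)-Cx^2$ is concave for some $C$. The theorem applies to every $K_j$, after intersecting $K_0$ with a large closed disc. We call the points of type (b) \emph{contact points}. Points of type (c) will be excluded by comparing \eqref{tube} with the next lemma.

\begin{lemm}\label{l.tip}
Let $b\ge0$ and $Z=\{x\ge0,\ |y|\le bx^2\}$. Let $v\in H^1(B_r)$ be smooth, positive and superharmonic in $B_r\setminus Z$. Suppose that, for a.e.\ small $x>0$, $v(x,\cdot)$ vanishes somewhere in $[-bx^2,bx^2]$. Then, with $R_t=(t,t^{3/4})\times(-t,t)$,
$$\lim_{t\to0}\frac1t\int_{R_t}|\nabla v|^2=+\infty.$$
\end{lemm}

\begin{proof}
Let $z=x+iy$ and take $\im\sqrt z\ge0$. The map $\zeta\mapsto\zeta^2$ sends the disc $\{|\zeta-i\delta|<\delta\}$ conformally onto the cardioid $\{|z|<2\delta\im\sqrt z\}$. On $Z$ we have $\im\sqrt z\le bx^{3/2}/2$, so for small $\delta$ the cardioid lies in $B_r\setminus Z$. Hopf's lemma for $v(\zeta^2)$ gives
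$$v(z)\ge c\,(2\delta\im\sqrt z-|z|)\qquad\text{in the cardioid}.$$
If $z=x+it$ with $t<x<t^{3/4}$, then $\im\sqrt z\ge t/(3\sqrt x)$ and $|z|=o(t/\sqrt x)$ uniformly as $t\to0$. So, for small $t$, we have $v(x,t)\ge c't/\sqrt x$ and $bx^2<t$. It follows that $\int_{-t}^tv_y^2\,dy\ge c''t/x$. Integration in $x$ gives the lower bound $\frac14c''t\log(1/t)$.
\end{proof}

\begin{theo}\label{t.reg}
Let $\O$ be an optimal domain of unit area, for any $q$ and $k$. Near each point of $\pa\O$, the set $\O^c$ has the form (a) or (b), with $\varphi,\psi\in C^{1,1}$, and $u$ is Lipschitz. Away from the contact points $\pa\O$ is real analytic, and its curvature $\kappa$ (positive for convex sets) satisfies
\be\label{EL}
\kappa+\mu|\nabla u|^2=\Lambda.
\ee
\end{theo}

\begin{proof}
In this proof constants may depend on $\O$.

\emph{Step 1: no tips.} At a point of type (c), semiconcavity gives $-bx^2\le\psi\le\varphi\le bx^2$. So Lemma \ref{l.tip} applies to $u$. Since $R_t\subset K_j^{2t}$ for small $t$, this contradicts \eqref{tube}. By Theorem \ref{t.known}(iii), $\PP(\O)$ is thus the length of $\pa\O$, with the contact set counted twice.

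We now work in a small rectangle around a point of type (a) or (b), setting $\psi=-\infty$ in case (a). Let $\O^+$ be the part of the rectangle where $y>\varphi(x)$. By symmetry it suffices to treat $\varphi$.

\emph{Step 2: energy decay implies regularity.} Suppose that, for some $\alpha\in(0,1]$,
\be\label{decay}
\int_{\O^+\cap B_r(z)}|\nabla u|^2\le Cr^{1+\alpha}
\ee
for all small $r$ and all $z$ on the graph of $\varphi$ near $0$. We claim that $\varphi\in C^{1,\alpha}$ near $0$.

Let $J\subset\{\psi<\varphi\}$ be an open interval near $0$, of length $r$. Let $\xi\in C_c^\infty(J)$ with $|\xi'|\le1$. Put $X=\xi(x)\chi(y)e_2$, where $\chi$ is a cutoff at scale $r$ which equals $1$ near $\varphi(J)$. Then $|DX|\le C$, and $X$ is supported in a disc of radius $Cr$ centred on the graph. Deform $\O^+$ by $\Phi=\mathrm{id}+\tau X$, leaving the rest of $\O$ fixed. For small $|\tau|$ we have $\varphi+\tau\xi>\psi$ on $J$. So the new set is diffeomorphic to $\O$ and belongs to $\A_k$. Its torsion is
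$$\max_{v\in H^1_0(\O)}\int_\O\big(2v-|D\Phi^{-T}\nabla v|^2\big)\det D\Phi,$$
which is differentiable in $\tau$. With $f=\varphi'/\sqrt{1+\varphi'^2}$, differentiation of \eqref{min} gives
\be\label{weak}
\int_Jf\xi'\,dx=\int_{\O^+}\Big[\big(\Lambda-2\mu u+\mu|\nabla u|^2\big)\dive X-2\mu\nabla u\cdot DX\nabla u\Big].
\ee
The right-hand side is bounded by $Cr^{1+\alpha}$. By duality, $\inf_{a\in\R}\int_J|f-a|\le Cr^{1+\alpha}$. By Campanato's criterion $f$ is $\alpha$-H\"older on each component of $\{\psi<\varphi\}$ near $0$, with a constant independent of the component. As $\varphi$ is Lipschitz, the same holds for $\varphi'$.

Suppose now that $\varphi(x_0)=\psi(x_0)$. Since $\varphi$ is semiconcave and lies above the semiconvex function $\psi$, it is differentiable at $x_0$ and
$$|\varphi(x)-\varphi(x_0)-\varphi'(x_0)(x-x_0)|\le C|x-x_0|^2.$$
By semiconcavity again, $|\varphi'_\pm(x)-\varphi'(x_0)|\le C|x-x_0|$. Two points either lie in the same component of $\{\psi<\varphi\}$, or have such an $x_0$ in the closed interval between them. The claim follows.

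\emph{Step 3: $C^{1,1}$ regularity.} Take polar coordinates $(\varrho,\vartheta)$ centred at a point $z$ of the graph, with $\vartheta$ measured from $e_2$. Then $\O^+\subset\{|\vartheta|<\omega\}$ for some $\omega\in[\pi/2,\pi)$ independent of $z$. Fix $\gamma\in(1/2,\pi/(2\omega))$. Comparison with $C\varrho^\gamma\cos(\gamma\vartheta)-\varrho^2/4$ gives $u\le C\varrho^\gamma$ in $\O^+$ near $z$. Inequality \eqref{cacc}, localized to $\O^+$, yields \eqref{decay} with $\alpha=2\gamma-1$.

So $\varphi\in C^{1,\alpha}$, and by Schauder estimates $u|_{\O^+}$ is $C^{1,\alpha}$ up to the graph. Then \eqref{decay} holds with $\alpha=1$, and $\varphi\in C^{1,1}$. Integrating by parts in \eqref{weak} we get \eqref{EL} on $\{\psi<\varphi\}$. Alternating \eqref{EL} and Schauder estimates shows that $\varphi$ is $C^\infty$ there.

\emph{Step 4: analyticity.} We use the reflection argument of Lewy \cite{Le}. Let $\Psi$ map an upper half-disc conformally onto a one-sided neighbourhood of a smooth boundary point. It is smooth up to the real diameter, where $\Psi'\ne0$. Write $\Psi'=g^2$ and $h=(4u_z+\bar z)\circ\Psi$, so that $g$ and $h$ are holomorphic. On the real diameter $u_z\Psi'$ is purely imaginary, and hence
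$$|\nabla u|^2|\Psi'|^2=-\tfrac14(h-\bar\Psi)^2g^4,\qquad\kappa|\Psi'|=-i\big(g'/g-\bar g'/\bar g\big).$$
Thus \eqref{EL} says that on the diameter $(Y,V)=(\bar\Psi,\bar g)$ solves
$$Y'=V^2,\qquad V'=\frac{g'}gV-i\Lambda gV^2-\frac{i\mu}4g^3(h-Y)^2.$$
Picard iteration gives a solution with the same value at $0$ which is holomorphic in a smaller half-disc and continuous on its closure. By uniqueness, $Y=\bar\Psi$ on the real axis near $0$. Therefore $\overline{Y(\bar\zeta)}$ extends $\Psi$ holomorphically across the diameter.
\end{proof}

\section{Absence of fractures}\label{sfra}

We show that there are no contact points if
\be\label{small}
p\le2\sqrt\pi+\eps
\ee
with $\eps$ small. The point is that $\eps$ must not depend on $k$ or $q$. Accordingly, $c$ and $C$ now denote positive absolute constants. In the lemmas below we assume \eqref{small} with a sufficiently small absolute $\eps$. In particular $p\le4$, $\Lambda\le6$ and $\eta\ge\pi/144$. Since $\SM(K_0)\ge2\sqrt\pi$, we have
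\be\label{holes}
\sum_{j\ge1}\diam K_j\le\eps/2.
\ee

\begin{lemm}\label{l.outer}
There is an absolute $s_0>0$ such that every $K_j$ has reach at least $s_0$. Moreover $K_0$ has no contact points.
\end{lemm}

\begin{proof}
Let $B$ be a disc as in Lemma \ref{l.reach}. If $j\ge1$, that lemma and \eqref{holes} give $\eta\le\pi s^2+\pi\eps^2$. If $j=0$, the areas of $B\cup W_1$ and $B\cup W_2$ are at least $\eta$ and their sum is at least $1$. Then \eqref{split} and the isoperimetric inequality give
$$2\sqrt\pi\sqrt{1+2\eta}\le2\sqrt\pi+\eps+2\pi s.$$
In both cases $s$ is bounded below. By \cite[Theorem 4.8]{Fe}, at a contact point $z$ of $K_j$, with unit normals $\pm\nu$,
\be\label{two}
|(x-z)\cdot\nu|\le\frac{|x-z|^2}{2s_0}\qquad\text{for all }x\in K_j.
\ee
Equivalently, the two discs $B_{s_0}(z\pm s_0\nu)$ miss $K_j$.

Let $D=K_0^c\in\A_0$ and $\rho=\rho(D)$. Integrating \eqref{Lt} gives Bonnesen's inequality $1\le|D|\le p\rho-\pi\rho^2$, so $(1-\sqrt\pi\rho)^2\le\eps\rho$. Also $|D|\le p^2/(4\pi)$. Hence a largest disc $B^*\subset D$ satisfies $|D\setminus B^*|\le C\sqrt\eps$. A contact point $z\in K_0$ would lie on the boundary of a half-plane disjoint from $B^*$. By central symmetry, this half-plane contains half of the area of the two discs $B_{s_0}(z\pm s_0\nu)\subset D$. Then $\pi s_0^2\le C\sqrt\eps$, which is false for small $\eps$.
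\end{proof}

It remains to treat the holes, so let $k\ge1$. Although $\mu$ may be unbounded as $k\to\infty$, moving one hole shows that $\mu u$ stays bounded.

\begin{lemm}\label{l.sup}
With $U=\max u$, we have $\mu U\le C$.
\end{lemm}

\begin{proof}
Let $\lambda=\log(2k)/k$. By Theorem \ref{t.low}, $T(\O)\ge I_k(4)\ge c\lambda$, so $\mu\lambda\le C$. We may therefore assume $U\ge\lambda$.

Recall that $\diam\O\le2$. The measure $\sigma=\Delta u+1$ gives mass $9\pi$ to a disc of radius $3$ containing $\overline\O$. With \eqref{holes}, this provides a hole $K_i$ such that $\sigma(K_i)+\diam K_i\le C/k$. Let $\widetilde\O=\O\cup K_i\in\A_{k-1}$, with torsion function $\tilde u$. Then $\tilde u-u$ is the Green potential of $\sigma|_{K_i}$ in $\widetilde\O$, and the Green function is at most $\frac1{2\pi}\log(2/|x-y|)$.

Let $B$ be a disc of radius $\diam K_i+1/k$ centred in $K_i$. On $\pa B$ we get $\tilde u\le U+C\lambda$. Since $\Delta\tilde u\ge-1$ in $\R^2$, it follows that $\tilde u\le U+C\lambda+Ck^{-2}\le CU$ in $B$. Hence
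$$T(\widetilde\O)-T(\O)=\int_{K_i}\tilde u\,d\sigma\le CU/k.$$
Now remove from $\widetilde\O$ the closed disc of radius $r=1/(4k)$ centred at a maximum point of $u$. The resulting set $\O'\in\A_k$ has $\PP(\O')\le p+2\pi r$. By Lemma \ref{l.drill} with $R=6$, $T(\widetilde\O)-T(\O')\ge cU^2/(k\lambda)$. So \eqref{min2} gives
$$\frac{c\mu U^2}{k\lambda}\le\frac{C\mu U}k+\frac Ck.$$
Thus $(\mu U)^2\le C\mu\lambda(\mu U+1)\le C(\mu U+1)$.
\end{proof}

The next lemma says that $u$ cannot be too small near a hole, since otherwise it would pay to shrink the hole.

\begin{lemm}\label{l.nondeg}
Let $K$ be a hole and $\ell=\diam K$. Then $\mu\ell^2\le4$ and
\be\label{nondeg}
\mu\max_{K^{4t}}u^2\ge c\,\frac{t^2}\ell\qquad\text{for }0<t\le\ell/2.
\ee
\end{lemm}

\begin{proof}
Fix $t\le\ell/2$ and put $M=\SM(K)\ge2\ell$, $U_t=\max_{K^{4t}}u$ and $N_r=(\pa K)^r$. Since $\pa K$ is a continuum of length at most $M$, we have $|N_{4t}|\le CtM$.

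Let $K'$ be the image of $K$ under the homothety of ratio $1-t/\ell$ centred at a point of $K$. This map moves the points of $K$ by at most $t$, and its inverse moves them by at most $2t$. Hence the symmetric difference of $K$ and $K'$ lies in $N_{2t}$. The set $\O'=(\O\cup K)\setminus K'$ belongs to $\A_k$, and
$$\PP(\O')\le p-tM/\ell,\qquad|\O\setminus\O'|\le\min\{CtM,1/2\}.$$
With $w=u_{\O'}-u$, expanding $\int(2u_{\O'}-|\nabla u_{\O'}|^2)$ gives
\be\label{expand}
T(\O')-T(\O)=2\int w\,d\sigma-\int|\nabla w|^2.
\ee
The positive part $w_+$ vanishes on the continuum $K'$, whose diameter is at least $t$. Cover $N_{3t}$ by discs of radius $5t$ centred on $K'$, with bounded overlap. Then \eqref{poin} gives $\|w_+\|_{L^2(N_{3t})}\le Ct\|\nabla w\|_{L^2}$.

Let $\zeta$ be a cutoff equal to $1$ on $N_{2t}$ and supported in $N_{3t}$, with $|\nabla\zeta|\le1/t$. On $\O^c$ we have $w=\zeta w_+$, so
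\begin{align*}
\int w\,d\sigma&=\int\zeta w_+-\int\nabla u\cdot\nabla(\zeta w_+)\\
&\le C\|\nabla w\|_{L^2}\big(t|N_{3t}|^{1/2}+\|\nabla u\|_{L^2(N_{3t})}\big).
\end{align*}
By \eqref{cacc}, $\int_{N_{3t}}|\nabla u|^2\le CtM(U_t^2/t^2+t^2)$. So \eqref{expand} yields
$$T(\O')-T(\O)\le CtM(U_t^2/t^2+t^2).$$
Insert these bounds in \eqref{min2} and divide by $tM$:
\be\label{key}
\frac1\ell\le C\Big(1+\mu t^2+\frac{\mu U_t^2}{t^2}\Big).
\ee
If $\mu\ell^2>4$ we may take $t=\mu^{-1/2}$. By Lemma \ref{l.sup} the right-hand side is then bounded, which contradicts $\ell\le\eps$. Hence $\mu\ell^2\le4$. It follows that $\mu t^2\le1$ for all $t\le\ell/2$, and \eqref{key} gives \eqref{nondeg}.
\end{proof}

\begin{lemm}\label{l.sep}
A hole $K$ of diameter $\ell$ has distance at least $c\ell$ from $\O^c\setminus K$.
\end{lemm}

\begin{proof}
Let $\Sigma$ be a segment realizing this distance $\delta$. It joins two components of $\O^c$, so $\O\setminus\Sigma\in\A_{k-1}$ and a new hole may be opened.

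By \eqref{nondeg} with $t=\ell/4$, there is $x_0\in K^\ell$ with $\mu u^2(x_0)\ge c\ell$. Since $\mu\ell^2\le4$, we have $u(x_0)\ge c\ell^{3/2}\ge\ell^2$. So Lemma \ref{l.drill} applies to $\O$ with $R=3\ell$ and $r=\theta\ell$, for any $\theta\in(0,1]$. Testing \eqref{min2} with $\O\setminus(\Sigma\cup\overline B_r(x_0))$ we obtain
$$\frac{c\ell}{\log(3/\theta)}\le2\delta+2\pi\theta\ell+12\pi\theta^2\ell^2.$$
It remains to fix $\theta$ small.
\end{proof}

\begin{prop}\label{p.eps}
There is an absolute $\eps_0>0$ such that no optimal domain of unit area with $\PP(\O)\le2\sqrt\pi+\eps_0$ has contact points.
\end{prop}

\begin{proof}
Suppose not. By Lemma \ref{l.outer} and \eqref{holes}, there are optimal domains $\O_n$, for some parameters $(q_n,k_n)$, each having a hole with a contact point and with diameter $\ell_n\to0$. Apply a rigid motion and dilate by $1/\ell_n$. By \eqref{two}, the hole becomes a continuum
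$$E_n\subset[0,b_n]\times[-C\ell_n,C\ell_n],\qquad b_n\to1,$$
which projects onto $[0,b_n]$. So $E_n$ converges to $I=[0,1]\times\{0\}$. By Lemma \ref{l.sep}, there is $\gamma\in(0,1)$ such that, for large $n$, the set $G=\{d(\cdot,I)<\gamma\}$ meets no other component of the rescaled complement.

Let $v_n(x)=(\mu_n/\ell_n)^{1/2}u_{\O_n}(\ell_nx)$ and $\delta_n=(\mu_n\ell_n^3)^{1/2}$. By Lemma \ref{l.nondeg}, $\delta_n\to0$. We have $-\Delta v_n\le\delta_n$ in $\R^2$, with equality in $G\setminus E_n$. By \eqref{tube}, for large $n$,
$$\int_{E_n^t}|\nabla v_n|^2\le Ct\qquad\text{for }0<t\le2.$$
Since $v_n$ vanishes on $E_n$, integration along vertical segments gives $\int_0^{b_n}v_n^2(x,0)\,dx\le C\ell_n$. Thus $(v_n)$ is bounded in $H^1(G)$. A subsequence converges weakly to some $v\ge0$ which is harmonic in $G\setminus I$, has zero trace on $I$, and satisfies
\be\label{limtube}
\int_{I^t}|\nabla v|^2\le Ct\qquad\text{for }0<t<\gamma.
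\ee

By \eqref{nondeg} with $t=\gamma\ell_n/16$, there are points $z_n\in E_n^{\gamma/4}$ with $v_n(z_n)\ge c$. As $-\Delta v_n\le\delta_n$, the mean of $v_n$ on $B_{\gamma/4}(z_n)\subset G$ is at least $c-o(1)$. So $v\not\equiv0$, and $v>0$ in the connected set $G\setminus I$. Now Lemma \ref{l.tip}, with $b=0$, contradicts \eqref{limtube}.
\end{proof}

\begin{theo}\label{t.main}
There exist an integer $k_0\ge2$ and $q_0\in(0,1/2)$ with the following property. Suppose that
$$k\ge k_0\ \text{ and }\ 0<q\le1/2,\qquad\text{or}\qquad k\ge0\ \text{ and }\ 0<q\le q_0.$$
Then optimal domains exist, and each of them is a connected domain bounded by $k+1$ pairwise disjoint analytic Jordan curves. In particular it satisfies $P(\O)=\HH^1(\pa\O)$ and minimizes $F_q$ among the Lipschitz sets of $\A_k$.
\end{theo}

\begin{proof}
Let $p_1=2\sqrt\pi+\eps_0$, and let $\O$ be an optimal domain of unit area with $\PP(\O)>p_1$. If $k\ge1$, Theorem \ref{t.low} and \eqref{mono} give $m_{q,k}\ge p_1I_k^q(p_1)$. By \eqref{Iasy} and Corollary \ref{c.asy}, this is impossible for $k\ge k_0$, with $k_0\ge2$ independent of $q$. If $k<k_0$, then $\O\in\A_{k_0}$, and comparison with the disc gives
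$$p_1I_{k_0}^q(p_1)\le m_{q,k}\le2\sqrt\pi\,(8\pi)^{-q}.$$
This is impossible for $q\le q_0$, with $q_0$ small.

So Proposition \ref{p.eps} applies in the stated range. The conclusion follows from Theorem \ref{t.exis}, Proposition \ref{p.top} and Theorem \ref{t.reg}.
\end{proof}

\section{Conclusions}

The relaxed existence problem is now settled for every $q$ and $k$. Optimal domains never have corners, crack tips or triple junctions, and for all but finitely many $k$ they are analytic for every $q\le1/2$.

For $k<k_0$ and $q>q_0$ we have not excluded contact points, and our proof does not give numerical values for $k_0$ and $q_0$. By Theorem \ref{t.reg}, ruling out these points is all that is needed to obtain analytic minimizers in the remaining cases too.

It would also be of interest to describe how the holes are arranged when $k$ is large. Corollary \ref{c.asy} does not detect this, since a square lattice already gives the correct leading term.

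\end{document}
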